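\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Projection pursuit in subexponential time: incoherence, Gaussian surrogates, and robust estimation with unknown covariance}
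\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimal high-dimensional estimators search over all directions for the extreme value of a low-dimensional statistic. This search, known as projection pursuit, takes time $2^{O(d)}$ by enumeration. Under Gap-ETH nothing faster is possible for data with only two moments. We show that any additional moment removes the exponential barrier. If the marginals have $2+2\gamma$ bounded moments, then every Lipschitz statistic of a fixed number of projections can be maximized to accuracy $\eta$ from about $d^{1+\gamma}$ samples in time $\exp(d^{1-\Omega(\gamma\eta^2)})$. A statistical query lower bound has the same dependence on $\eta$. The result follows from a worst-case theorem whose hypothesis can be checked in polynomial time, and in which the trace of the covariance replaces the dimension. The proof is an algorithmic central limit theorem: $o(d)$ bits of information about an optimal direction suffice to construct a Gaussian random direction that performs almost as well. As an application, we estimate the mean and covariance under strong contamination with the optimal errors $\nu_p\varepsilon^{1-1/p}$ and $\nu_p^2\varepsilon^{1-2/p}$, for every real $p>2$, in subexponential time and from a nearly linear sample.
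\end{abstract}

\section{Introduction}

A low-dimensional statistic becomes a high-dimensional one when it is evaluated on every projection of the data and the extreme value is kept. This principle is called \emph{projection pursuit}~\cite{FT,Hub}. It underlies the Tukey median, the multivariate trimmed mean~\cite{LM} and the optimal robust covariance estimators~\cite{OR,AZ}. Fitting a single-index or multi-index model is a task of the same kind.

We study the following form of the problem. Let $x_1,\dots,x_n\in\R^d$ have weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$. Fix a number $\ell$ of directions and put $N:=\ell d$. For $v=(v_1,\dots,v_\ell)\in\R^N$, write $X_iv:=(\ip{x_i}{v_1},\dots,\ip{x_i}{v_\ell})$. The goal is to approximate
\begin{equation}\label{eq:pp}
\Psi^*:=\max_{\|v\|\le1}\Psi(v),\qquad
\Psi(v):=\ip{c}{v}+\ip{v}{Qv}+\sum_{i=1}^n\pi_i\,\psi_i(X_iv).
\end{equation}
Here $\|c\|\le1$, the matrix $Q$ is symmetric with $\|Q\|\le1$, and the $\psi_i:\R^\ell\to\R$ are arbitrary $1$-Lipschitz functions. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The general method for \eqref{eq:pp} is to enumerate a net of the ball, in time exponential in $d$.

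Much of algorithmic robust statistics consists of ways to avoid this search. The standard model is the following.

\begin{assumption}[Strong contamination]\label{ass:cont}
The vectors $x_1,\dots,x_n$ are independent copies of a random vector $x\in\R^d$ with mean $\mu$ and covariance $\Sigma$. An adversary who sees them changes at most $\varepsilon n$ of them, and the result $\tilde x_1,\dots,\tilde x_n$ is observed. We write
$\nu_p:=\sup_{\|v\|=1}(\E|\ip{x-\mu}{v}|^p)^{1/p}$.
\end{assumption}

For large $n$, the best possible errors are of order $\nu_p\varepsilon^{1-1/p}$ for $\mu$ and $\nu_p^2\varepsilon^{1-2/p}$ for $\Sigma$. Oliveira, Rico and Thompson~\cite{ORT} recently showed that iterative reweighting attains the optimal rate for the mean, for every $p\ge2$, when it is given an accurate surrogate for $\Sigma$. Without a surrogate their bound contains the term $\sqrt{\varepsilon\|\Sigma\|}$, so moments beyond the second bring no gain. Their analysis rests on suprema of truncated empirical processes. These suprema are instances of \eqref{eq:pp}, and an algorithm able to evaluate them would need no surrogate. This leads to our first question.
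\begin{quote}
\textbf{Question 1.} \emph{Does a moment assumption alone allow \eqref{eq:pp} to be solved in time $2^{o(d)}$, for arbitrary Lipschitz functions $\psi_i$?}
\end{quote}

The known route past $\sqrt\varepsilon$ with unknown covariance replaces truncation by an even power and certifies the $p$-th moment with a sum-of-squares proof~\cite{HL18,KSS}. It needs $p$ to be an even integer, a certificate to exist, and at least of order $d^{p/2}$ samples, since the empirical $p$-th moment is unbounded before that. It does not apply when $2<p<4$.
\begin{quote}
\textbf{Question 2.} \emph{When $\Sigma$ is unknown, can the optimal errors be attained in time $2^{o(d)}$, for every real $p>2$, from a sample of nearly linear size?}
\end{quote}

\subsection{Main results}

We answer both questions affirmatively.

\paragraph{A checkable condition.} The running time is governed by one statistic of the Gram matrix.

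\begin{definition}[Incoherent data]\label{def:inc}
Let $D\ge1$ and $\kappa\in[1/D,1]$. The weighted data are \emph{$(D,\kappa)$-incoherent} if
\[
\sum_i\pi_ix_ix_i^\top\preceq I_d,\qquad \max_i\|x_i\|^2\le D,\qquad
\sum_{i,i'}\pi_i\pi_{i'}\ip{x_i}{x_{i'}}^4\le\kappa D^3 .
\]
\end{definition}

The first two conditions are normalizations, and they imply the third with $\kappa=1$. For isotropic data one should think of $D$ as being of order $d$.

\begin{theorem}[Projection pursuit on incoherent data]\label{thm:main}
For every $\ell$ and $\eta\in(0,1)$ there is a randomized algorithm with the following property. Given an instance of \eqref{eq:pp} with $(D,\kappa)$-incoherent data, it returns $w$ with $\|w\|\le1$ and, with probability at least $0.99$, $\Psi(w)\ge\Psi^*-\eta$. Its running time is
\[
\mathrm{poly}(n,d)\cdot\exp\Big(C_{\ell,\eta}\,D\,\kappa^{c_\ell\eta^2}\log^2(2ndD)\Big),\qquad c_\ell>0 .
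\]
\end{theorem}

\paragraph{Statistical consequences.} Any moment beyond the second makes $\kappa$ polynomially small. Below, $\sr\ge1$ is an upper bound on the trace of the second moment matrix; one may always take $\sr=d$.

\begin{theorem}[Projection pursuit with more than two moments]\label{thm:learn}
Let $\gamma\in(0,1]$. Let $(x,y)$ be a random pair with $\E\|x\|^2\le\sr$ and $\E|\ip{x}{v}|^{2+2\gamma}\le1$ for all unit $v$. Let $\psi(y,\cdot):\R^\ell\to\R$ be $1$-Lipschitz with $\psi(y,0)=0$. From $n\ge C_{\ell,\eta}\,\sr^{1+\gamma}\log(2n)$ independent copies of $(x,y)$, one can find with probability at least $0.9$ an $\eta$-maximizer of
$\E\,\psi(y,\ip{x}{v_1},\dots,\ip{x}{v_\ell})$ over $\|v\|\le1$, in time
\[
\mathrm{poly}(n,d)\cdot\exp\Big(C_{\ell,\eta}\,\sr^{\,1-c_\ell\gamma\eta^2}\log^2(nd)\Big).
\]
\end{theorem}

When $-\psi$ is a loss, this is proper agnostic learning of Lipschitz multi-index models. The labels are arbitrary and the loss need not be convex.

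Truncation functions are easier than general Lipschitz functions. For them the saving in the exponent does not depend on the accuracy.

\begin{theorem}[Robust estimation with unknown covariance]\label{thm:robust}
There are absolute constants $c,C>0$ such that the following holds. Let $q\ge4$ be even, $\gamma\in(0,1]$ and $0<\varepsilon\le c$. Under Assumption~\ref{ass:cont}, suppose that $\frac12\le\nu_2\le1$, $\tr\Sigma\le\sr$ and $n\ge C\varepsilon^{-2}\sr^{1+\gamma}\log(2n)$. There is an algorithm with input $(\tilde x_{1:n},\varepsilon,q,\sr)$ which, with probability at least $0.9$, returns $(\hat\mu,\hat\Sigma)$ such that
\[
\|\hat\mu-\mu\|\le C_q\,\nu_p\,\varepsilon^{1-\frac1p},\qquad
\|\hat\Sigma-\Sigma\|\le C_q\,\nu_p^2\,\varepsilon^{1-\frac2p}\qquad\text{for all real }p\in[2,q],
\]
in time
$\mathrm{poly}(n,d)\cdot\exp\big(\varepsilon^{-C_q}\,\nu_{2+2\gamma}\,\sr^{\,1-\gamma/(25q)}\log^2(nd)\big)$.
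\end{theorem}

The algorithm does not know $(p,\nu_p)$. The normalization of $\nu_2$ means that $\|\Sigma\|$ is known up to a constant factor. Both errors are optimal already for $d=1$, as one sees by moving mass $\varepsilon$ to distance $\nu_p\varepsilon^{-1/p}$.

\paragraph{Lower bounds.} Table~\ref{tab} compares Theorem~\ref{thm:learn} with three lower bounds, which Section~\ref{s:lower} derives from known constructions. The additional moment cannot be dropped, and the running time cannot be made polynomial. The statistical query bound indicates that $\eta^2$ is the right order for the saving in the exponent.

\begin{table}[ht]
\centering\small
\caption{Complexity of projection pursuit at a small fixed accuracy $\eta$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Bounded moments & Upper bound & Lower bound\\
\midrule
$p=2$ & $2^{O(d)}$ & $2^{\Omega(d)}$ under Gap-ETH\\
$p>2$ & $\exp(d^{1-\Omega_p(\eta^2)})$ & superpolynomial under ETH\\
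 & & $\exp(d^{1-O(\eta^2)})$ statistical queries\\
\bottomrule
\end{tabular}
\end{table}

These are results about complexity. The constants are large and the algorithms are not meant for practical use. The time bound in Theorem~\ref{thm:robust} beats enumeration only when $1/\varepsilon$ is at most a small power of $d$.

\begin{remark}[From a weak guess to a Gaussian surrogate]
Let $v^*$ maximize $\Psi$. We do not try to recover $v^*$, which may be a typical direction. We build a Gaussian vector whose projections imitate those of $v^*$, in three steps.
\begin{enumerate}
\item \emph{Gradients.} With probability $e^{-O(d/L)}$, a random vector has squared correlation about $1/L$ with $v^*$. It then gives an unbiased estimate of the gradient at $v^*$ of any polynomial objective. Incoherence makes all noise terms of order at least two small. The first-order term is large, but a Frobenius approximation of the Hessian cancels it, and incoherence makes such an approximation cheap to guess.
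\item \emph{Tails.} Convex optimization inverts the gradient of an even moment. This yields a vector $m_0$ and a reweighting of the data under which the projections of $v^*-m_0$ have bounded moments of high order, although the data have no such moments.
\item \emph{Gaussian approximation.} Polynomial approximation of the $\psi_i$ is now valid. If a Gaussian candidate performs worse than $v^*$, Stein's identity produces a known, bounded, \emph{quadratic} function that separates the two. Matrix mirror descent shows that this can happen only a few times.
\end{enumerate}
\end{remark}

\subsection{Related work and organization}

\paragraph{Robust estimation under moment assumptions.} Spectral methods exploit higher moments when the covariance is known~\cite{DKP,ORT}. Sum-of-squares methods handle unknown covariance under certifiable moments~\cite{HL18,KSS}, which cover sub-Gaussian~\cite{DHPT} and log-concave~\cite{Sto} laws. Hopkins and Li~\cite{HL19} asked what can be done under bounded moments alone and gave evidence against polynomial time. For even $p$, Hopkins and Tiegel~\cite{HT} obtain error $d^{1/4-1/(2p)}\varepsilon^{1-1/p}$ in polynomial time from $d^{O(p)}$ samples. Statistical query bounds indicate that beating $\sqrt\varepsilon$ with subquadratically many samples takes time $\exp(d^{\Omega(1)})$, even for Gaussians~\cite{DKS}.

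\paragraph{Optimization over the sphere.} For polynomial objectives, \cite{BGG} trades running time against an approximation factor that is polynomial in $d$. Best Separable State can be solved in time $\exp(\tilde O(\sqrt d))$~\cite{BKS,JWX}. These methods work with a polynomial of fixed degree. A Lipschitz objective has no such approximation when the data have few moments. We know of no earlier $2^{o(d)}$ algorithm for \eqref{eq:pp} under a moment assumption.

\paragraph{Agnostic learning.} Polynomial and kernel regression learn Lipschitz neurons on a ball of radius $\sqrt d$ with time and sample size exponential in $\sqrt d$ (see, e.g.,~\cite{GKKT}). They output a polynomial and do not find a direction. Proper algorithms for halfspaces are known under Gaussian~\cite{TV} and log-concave~\cite{Zhe} marginals.

\paragraph{Origins of the tools.} That \emph{most} projections are nearly Gaussian goes back to Sudakov and to Diaconis and Freedman~\cite{DF}; here we must treat an extreme projection. Lucky random guesses are used in~\cite{KN,APS}, and enumeration of a top eigenspace in~\cite{ABS}. Our first-order correction resembles the Onsager term in message passing~\cite{DMM}. We also use Stein's method~\cite{Ste}, one-sided polynomial approximation as in~\cite{GKK}, Blackwell's approachability argument~\cite{Bla}, and an energy increment as in~\cite{FK}. Truncating the data at a level of a quadratic form, and passing between such forms and single directions by Gaussian averaging, follows~\cite{ORT} and the work cited there.

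\paragraph{Organization.} Section~\ref{s:prelim} introduces guesses and polynomial majorants and states the general theorem. Section~\ref{s:second} treats weighted second moments. Section~\ref{s:grad} estimates gradients and controls tails. Section~\ref{s:gauss} constructs the Gaussian surrogate. Section~\ref{s:rates} deduces Theorems~\ref{thm:main}--\ref{thm:robust}, and Section~\ref{s:lower} gives the lower bounds. Two routine proofs are in the Appendix.

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.} We write $\sP[\phi]:=\sum_i\pi_i\phi_i$ and drop the index $i$ inside $\sP$. We identify $X_i$ with the matrix $I_\ell\otimes x_i^\top$, so that $X_iX_{i'}^\top=\ip{x_i}{x_{i'}}I_\ell$. For a symmetric matrix $S$, the positive part is $S_+$. The Frobenius norm $\|S_+\|_F$ is the distance from $S$ to the negative semidefinite cone, and it is monotone in the semidefinite order. The \emph{loss} of a vector of weights $\omega\in[0,1]^n$ is $\sP[1-\omega]$. The loss of a product is at most the sum of the losses. Running times count real arithmetic operations, eigendecompositions, Gaussian samples and evaluations of the $\psi_i$.

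Until the end of Section~\ref{s:gauss}, the data are $(D,\kappa)$-incoherent and $\Sigma_\pi:=\sP[xx^\top]$. Then $\sP\|Xw\|^2\le\|w\|^2$ for all $w$. Moreover,
\begin{equation}\label{eq:gram}
\sum_{i,i'}\pi_i\pi_{i'}\ip{x_i}{x_{i'}}^2=\|\Sigma_\pi\|_F^2\le D,\qquad
\sum_{i,i'}\pi_i\pi_{i'}|\ip{x_i}{x_{i'}}|^{j+1}\le\sqrt\kappa\,D^{j}\quad(j\ge2).
\end{equation}
The first bound holds because $\|\Sigma_\pi\|_F^2\le\tr\Sigma_\pi$. The second is Cauchy--Schwarz for $j=2$, and then follows for larger $j$ from $|\ip{x_i}{x_{i'}}|\le D$.

\subsection{Guesses and their cost}

Fix a maximizer $v^*$ of \eqref{eq:pp}. We describe a randomized procedure that does not see $v^*$ and runs in time $\mathrm{poly}(n,d,D)$. A quantity is \emph{known} if the procedure has computed it, and \emph{hidden} if it may also depend on $v^*$. Some steps draw a random object, and \emph{succeed} if it has a stated relation to hidden quantities. A step has \emph{cost} $b$ if it succeeds with probability at least $e^{-b}$, given any history in which all earlier steps succeeded. Costs therefore add. A run is abandoned if one of its steps cannot be carried out.

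\begin{lemma}[Two kinds of guesses]\label{lem:guess}
\begin{enumerate}
\item[\rm(a)] Let $\theta$ be a hidden vector in a known $J$-dimensional space, with $\|\theta\|\le R$ for a known $R$. Let $\beta\in(0,1]$. At cost $J\log(3\sqrt J/\beta)$ one obtains $\hat\theta$ in that space with $\|\hat\theta-\theta\|\le\beta R$ and $\|\hat\theta\|\le\|\theta\|$.
\item[\rm(b)] Let $u\in\R^N$ and $\mathcal E\subseteq\R^N$ be hidden, let $t>0$ be known, and let $g\sim\mathcal N(0,I_N)$. If $u+g/\sqrt t\in\mathcal E$ with probability at least $\frac12$, then at cost $t\|u\|^2+2$ one obtains a point of $\mathcal E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Round each coordinate of $\theta$ toward zero to a multiple of $\beta R/\sqrt J$. There are at most $(3\sqrt J/\beta)^J$ possible outcomes, and we draw one uniformly.

(b) Draw from $\mathcal N(0,I_N/t)$. The likelihood ratio of $\mathcal N(u,I_N/t)$ with respect to this law has second moment $e^{t\|u\|^2}$. By Cauchy--Schwarz, the draw lies in $\mathcal E$ with probability at least $\frac14e^{-t\|u\|^2}$.
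\end{proof}

\subsection{Polynomial majorants}

A \emph{Gaussian surrogate} is a pair $(m,C)$ with $m\in\R^N$, $C\succeq0$ and $\|m\|^2+\tr C\le1$. It stands for the random direction $m+\xi$, where $\xi\sim\mathcal N(0,C)$.

\begin{definition}[Majorant rule]\label{def:maj}
Let $q\ge2$ be even and $K\ge2$. A \emph{$(q,K)$-majorant rule} takes $i\in[n]$, $a\in\R^\ell$ and an $\ell\times\ell$ matrix $S\succeq0$, and efficiently computes a polynomial $P$ on $\R^\ell$. This polynomial has degree at most $q$, its coefficients are bounded by $K(1+\|a\|+\sqrt{\tr S})$, and
\[
P(\tau)\ge\psi_i(a+\tau)-\psi_i(a)\qquad\text{for all }\tau\in\R^\ell .
\]
Given a surrogate $(m,C)$, let $P_i$ be the polynomial for $a=X_im$ and $S=X_iCX_i^\top$. The \emph{gap} of the rule is
\[
\Gamma:=\sup_{(m,C)}\ \sP\,\E_\xi\big[P(X\xi)-\psi(Xm+X\xi)+\psi(Xm)\big].
\]
\end{definition}

The quality of a majorant is measured only under Gaussian laws. The tails of the data play no role in it. All our upper bounds follow from the next statement.

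\begin{theorem}[General form]\label{thm:general}
Suppose that an instance of \eqref{eq:pp} has $(D,\kappa)$-incoherent data and a $(q,K)$-majorant rule with gap $\Gamma$. Let $\eta\in(0,1)$. With probability at least $0.99$, one can find $w$ with $\|w\|\le1$ and $\Psi(w)\ge\Psi^*-\Gamma-\eta$ in time
\[
\mathrm{poly}(n,d)\cdot\exp\Big((K/\eta)^{C_{q,\ell}}\,D\,\kappa^{1/(25q)}\log^2(2ndD)\Big).
\]
\end{theorem}

\subsection{Parameters}\label{ss:param}

Sections~\ref{s:second}--\ref{s:gauss} prove Theorem~\ref{thm:general}. There, $O(\cdot)$ hides factors depending on $(q,\ell)$ only, and
\[
L:=\kappa^{-1/(25q)},\quad A:=L^{3q},\quad \varrho:=\frac{\sqrt D}{L^2},\quad
\delta:=\frac{\eta^2}{432\,q},\quad \su:=\frac DL\log(2ndD).
\]
Note that $D\ge L^{25q}$. We call a number \emph{moderate} if it depends only on $(q,\ell,K,\eta)$ and is at most $(K/\eta)^{O(1)}$. We will exhibit a procedure whose total cost is a moderate multiple of $\su\log(2ndD)$. Running it $5e^{\rm cost}$ times and keeping the best output then proves the theorem.

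We may assume that $L$ exceeds any fixed moderate number. Otherwise enumeration is fast enough, as follows. Let $U$ be the span of the eigenvectors of $I_\ell\otimes\Sigma_\pi$ with eigenvalue above $\eta^2/16$, so that $\dim U\le16\ell D/\eta^2$. Guess the projection $\Pi_Uv^*$ to accuracy $\eta/12$ by Lemma~\ref{lem:guess}(a). Complete it by the component in $U^\perp$ that maximizes the quadratic part of $\Psi$ over the ball; this is a trust-region problem. The guess loses at most $\eta/3$, because $\Psi$ is $4$-Lipschitz on the ball. Changing the component in $U^\perp$ alters $\sP[\psi(X\cdot)]$ by at most $\eta/2$.

\section{Weighted second moments and reweighting}\label{s:second}

On incoherent data, all bounded reweightings of the second moment matrix lie close to one subspace of small dimension.

\begin{lemma}[Guessing a weighted second moment]\label{lem:matrix}
Let $\phi\in[-A,A]^n$ be hidden. At cost $O(\kappa DA^4L^8\log(2ndD))$ one obtains a symmetric matrix $\hat G$ with $\|\hat G-\sP[\phi\,xx^\top]\|_F\le\varrho$.
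\end{lemma}
\begin{proof}
Consider the linear map $\mathcal A\phi:=\sP[\phi\,xx^\top]$ from $L^2(\pi)$ to symmetric matrices. The operator $\mathcal A^*\mathcal A$ has kernel $\ip{x_i}{x_{i'}}^2$. Hence the singular values of $\mathcal A$ satisfy $\sum_js_j^4\le\kappa D^3$. The number of them exceeding $\varrho/(2A)$ is at most
\[
16\,\kappa D^3A^4/\varrho^4=16\,\kappa DA^4L^8 .
\]
Let $U$ be the span of the corresponding left singular vectors. Since $\|\phi\|_{L^2(\pi)}\le A$, the component of $\mathcal A\phi$ orthogonal to $U$ has norm at most $\varrho/2$. By \eqref{eq:gram}, $\|\mathcal A\phi\|_F\le A\sqrt D$. We guess the component in $U$ to accuracy $\varrho/2$ by Lemma~\ref{lem:guess}(a), where $1/\beta=2AL^2\le2D$.
\end{proof}

\begin{definition}[Tame vectors]
A vector $\phi\in\R_+^n$ is \emph{$\lambda$-tame} if $\|(\sP[\phi\,xx^\top]-\lambda I_d)_+\|_F\le3\varrho$.
\end{definition}

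If $\phi$ is $\lambda$-tame and $0\le\phi'\le\phi$, then $\phi'$ is $\lambda$-tame. The next lemma makes a hidden vector tame by removing a small amount of mass.

\begin{lemma}[Reweighting]\label{lem:tame}
Let $\phi\in[0,A]^n$ be hidden, with $\sP[\phi]\le\lambda\delta$ for a known $\lambda\le A$. At cost $O(\su)$ one obtains weights $\omega$ of loss at most $\delta$ such that $\omega\phi$ is $\lambda$-tame.
\end{lemma}
\begin{proof}
Let $T:=\lceil9A^2L^4\rceil$ and $S_0:=0$. For $j=0,\dots,T-1$, put $Z_j:=(S_j)_+$ and
\[
\omega^j_i:=\one\{\ip{x_i}{Z_jx_i}\le\ip{Z_j}{\Sigma_\pi}/\delta\},\qquad G_j:=\sP[\omega^j\phi\,xx^\top].
\]
Obtain $\hat G_j$ from Lemma~\ref{lem:matrix}, and set $S_{j+1}:=S_j+\hat G_j-\lambda\Sigma_\pi$. Output $\omega:=\frac1T\sum_j\omega^j$. By Markov's inequality each $\omega^j$ has loss at most $\delta$, and hence so does $\omega$.

The choice of $\omega^j$ gives $\ip{Z_j}{G_j}\le\sP[\phi]\,\ip{Z_j}{\Sigma_\pi}/\delta\le\lambda\ip{Z_j}{\Sigma_\pi}$. Also $\|\hat G_j-\lambda\Sigma_\pi\|_F\le b:=3A\sqrt D$. Write $z_j:=\|(S_j)_+\|_F$. Since $S_j-Z_j\preceq0$,
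\[
z_{j+1}^2\le\|Z_j+\hat G_j-\lambda\Sigma_\pi\|_F^2\le z_j^2+2\varrho z_j+b^2 .
\]
By induction, $z_j\le j\varrho+b\sqrt j$. Thus $z_T/T\le2\varrho$. The matrix $S_T/T$ is within $\varrho$ of $\sP[\omega\phi\,xx^\top]-\lambda\Sigma_\pi$, and $\Sigma_\pi\preceq I_d$. So $\omega\phi$ is $\lambda$-tame.

The cost is $O(\kappa DA^6L^{12}\log(2ndD))$, and $\kappa A^6L^{12}=L^{12-7q}\le1/L$.
\end{proof}

\section{Gradients and tails from a weak guess}\label{s:grad}

\subsection{A corrected gradient}

The next lemma is the main step. It recovers a gradient at a hidden point, in Euclidean norm, up to a term $Mu$ in which $M$ is known and bounded.

\begin{lemma}[Corrected gradient]\label{lem:grad}
Let $u\in\R^N$ be hidden with $\|u\|\le2$. Let $\Phi_1,\dots,\Phi_n$ be known polynomials on $\R^\ell$ of degree at most $2q$, and let $H(w):=\sP[\Phi(Xw)]$. Suppose that
\begin{enumerate}
\item[\rm(i)] $\|\nabla^j\Phi_i(X_iu)\|_F\le A$ for all $i$ and all $j\ge2$;
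\item[\rm(ii)] the vector $(\|\nabla^2\Phi_i(X_iu)\|)_{i\in[n]}$ is $\lambda$-tame, for a known $\lambda$.
\end{enumerate}
Then at cost $O(\su)$ one obtains a symmetric matrix $M$ and a vector $h$ such that
\[
\|M\|\le\lambda,\qquad\|M-\nabla^2H(u)\|_F\le\frac{\sqrt D}{L},\qquad\|h+Mu-\nabla H(u)\|\le\frac2{\sqrt L}.
\]
\end{lemma}
\begin{proof}
\emph{The Hessian.} We have $\nabla^2H(u)=\sP[\nabla^2\Phi(Xu)\otimes xx^\top]$. Applying Lemma~\ref{lem:matrix} to each block gives a symmetric $\hat M$ with $\|\hat M-\nabla^2H(u)\|_F\le\ell\varrho$. Let $M$ be the Frobenius projection of $\hat M$ onto the convex set $\{\|\cdot\|\le\lambda\}$, obtained by clipping eigenvalues.

Let $\phi$ be the vector in (ii). Then $\pm\nabla^2H(u)\preceq I_\ell\otimes\sP[\phi\,xx^\top]$, so
$\|(\pm\nabla^2H(u)-\lambda I_N)_+\|_F\le3\sqrt\ell\,\varrho$.
Hence $\nabla^2H(u)$ is within $3\sqrt{2\ell}\,\varrho$ of that convex set. Projections are nonexpansive, so
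\[
\|M-\nabla^2H(u)\|_F\le(\ell+3\sqrt{2\ell})\,\varrho\le\sqrt D/L .
\]

\emph{The gradient.} Let $t:=D/L$ and $\hat H:=e^{-\Delta/(2t)}H$, where $\Delta$ is the Laplacian. This is a known polynomial: it is obtained by replacing each $\Phi_i$ with $e^{-\|x_i\|^2\Delta/(2t)}\Phi_i$. Define
\[
h(y):=\nabla\hat H(y)-My .
\]
Let $g,g'$ be independent standard Gaussian vectors. The Hermite tensors are $\mathrm{He}_j(g):=\E_{g'}(g+\mathrm ig')^{\otimes j}$. Since $\hat H(y)=\E_{g'}H(y+\mathrm ig'/\sqrt t)$, Taylor's formula at $u$ gives, for $y=u+g/\sqrt t$,
\[
h(y)+Mu-\nabla H(u)=\frac{(\nabla^2H(u)-M)\,g}{\sqrt t}
+\sum_{j=2}^{2q-1}\frac{\nabla^{j+1}H(u)[\mathrm{He}_j(g)]}{j!\,t^{j/2}} .
\]
The terms on the right are orthogonal in $L^2$, and $\E\ip{T}{\mathrm{He}_j(g)}^2=j!\,\|T\|_F^2$ for every symmetric tensor $T$. For $j\ge2$, assumption (i) and \eqref{eq:gram} give
\[
\|\nabla^{j+1}H(u)\|_F^2=\sum_{i,i'}\pi_i\pi_{i'}\ip{x_i}{x_{i'}}^{j+1}
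\big\langle\nabla^{j+1}\Phi_i(X_iu),\nabla^{j+1}\Phi_{i'}(X_{i'}u)\big\rangle\le A^2\sqrt\kappa\,D^j .
\]
Therefore
\[
\E\|h(y)+Mu-\nabla H(u)\|^2\le\frac1L+A^2\sqrt\kappa\sum_{j=2}^{2q-1}\frac{L^j}{j!}
\le\frac1L+\sqrt\kappa\,L^{8q}\le\frac2L .
\]
By Markov's inequality, $h=h(y)$ satisfies the claim with probability at least $\frac12$. Lemma~\ref{lem:guess}(b) produces such a point $y$ at cost $4t+2$.
\end{proof}

\subsection{Removing the heavy tails of a hidden projection}

\begin{proposition}[Tail removal]\label{prop:tails}
For every moderate $K_1$ there is a moderate $\Lambda_1\ge1$ such that the following holds. At cost $O(\su)$ one obtains $m_0$ with $\|m_0\|\le1$ and weights $\omega$ of loss at most $(2q+1)\delta$, for which the hidden vector
\[
z_i:=K_1\,\omega_i\,\big(1+\|X_i(v^*-m_0)\|\big)^q
\]
is $\Lambda_1$-tame and satisfies $\max_iz_i\le A$ and $\sP[z^2]\le\Lambda_1^2$.
\end{proposition}
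\begin{proof}
\emph{A crude truncation.} Let $t:=2\ell D\log(4\ell n)/L^2$ and $y:=v^*+g/\sqrt t$. By a union bound over $\ell n$ Gaussian coordinates, $\max_i\|X_i(y-v^*)\|\le L$ with probability at least $\frac12$. Guess such a $y$ by Lemma~\ref{lem:guess}(b), and set $\omega^{(2)}_i:=\one\{\|X_iy\|\le2L\}$. On the support of $\omega^{(2)}$ we have $\|X_iv^*\|\le3L$. Off the support we have $\|X_iv^*\|>L$, so the loss is at most $L^{-2}\le\delta$.

\emph{Gaining two moments at a time.} For $j=2,4,\dots,2q$ we construct $m_j$ in the unit ball and weights $\omega^{(j)}\le\omega^{(2)}$ of loss at most $(j-1)\delta$, such that
\begin{equation}\label{eq:moment}
\sP\big[\omega^{(j)}\|X(v^*-m_j)\|^j\big]\le a_j
\end{equation}
with $a_j$ moderate. For $j=2$ take $m_2:=0$ and $a_2:=1$.

Assume \eqref{eq:moment} for some $j\le2q-2$. Put $u:=v^*-m_j$ and $\omega':=\omega^{(j)}\one\{\|Xm_j\|\le L\}$. This adds at most $\delta$ to the loss, and $\|X_iu\|\le4L$ on the support of $\omega'$. Apply Lemma~\ref{lem:tame} to $\phi:=(j+1)\omega'\|Xu\|^j$ with $\lambda:=(j+1)a_j/\delta$, and call the result $\omega''$. Set
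\[
\omega^{(j+2)}:=\omega'\omega'',\qquad\Phi_i(\tau):=\omega_i^{(j+2)}\,\frac{\|\tau\|^{j+2}}{j+2}.
\]
The derivatives of $\Phi_i$ at $X_iu$ are $O(L^{2q})$, hence at most $A$. Also $\|\nabla^2\Phi_i(X_iu)\|\le\omega''_i\phi_i$. So Lemma~\ref{lem:grad} applies, and yields $h$ with $\|h-\nabla H(u)\|\le2\lambda+1$. Let $m_{j+2}$ minimize the convex function $w\mapsto H(w-m_j)-\ip hw$ over the unit ball, up to additive error $1$.

For $a,b\in\R^\ell$,
\[
\big\langle\|a\|^ja-\|b\|^jb,\,a-b\big\rangle\ge\tfrac12\big(\|a\|^j+\|b\|^j\big)\|a-b\|^2\ge2^{-j}\|a-b\|^{j+2}.
\]
Integrating this along a segment shows that, for every $w$,
\[
H(w-m_j)\ge H(u)+\ip{\nabla H(u)}{w-v^*}+\frac{2^{-j}}{j+2}\,\sP\big[\omega^{(j+2)}\|X(w-v^*)\|^{j+2}\big].
\]
Take $w=m_{j+2}$. Since $v^*$ is feasible, $H(w-m_j)-H(u)\le\ip h{w-v^*}+1$. The last term in the display is therefore at most $1+2\|h-\nabla H(u)\|\le4\lambda+3$. This proves \eqref{eq:moment} for $j+2$, with $a_{j+2}:=(j+2)2^j(4\lambda+3)$.

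\emph{Conclusion.} Let $m_0:=m_{2q}$, $\omega':=\omega^{(2q)}\one\{\|Xm_0\|\le L\}$ and $\phi:=K_1\omega'(1+\|X(v^*-m_0)\|)^q$. Then $\phi\le K_1(5L)^q\le A$. By \eqref{eq:moment}, $\sP[\phi^2]\le(\Lambda_1\delta)^2$ for a moderate $\Lambda_1\ge1$. In particular $\sP[\phi]\le\Lambda_1\delta$. Multiplying $\omega'$ by the weights from Lemma~\ref{lem:tame} gives $\omega$.
\end{proof}

\section{Gaussian surrogates}\label{s:gauss}

\subsection{A quadratic test from Stein's identity}

Call a surrogate $(m,C)$ \emph{spread} if $\|C\|\le L/D$. In that case $\|C\|_F\le\sqrt{L/D}$.

\begin{proposition}[Quadratic test]\label{prop:test}
There is a moderate $\Lambda\ge1$ such that, after one application of Proposition~\ref{prop:tails}, the following holds. For any known spread surrogate $(m,C)$, at cost $O(\su)$ one obtains a vector $h$ and a symmetric matrix $M$ with $\|h\|,\|M\|\le\Lambda$ and
\[
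\Psi^*-\E\Psi(m+\xi)\le\Gamma+\frac\eta3+\ip{h}{u}+\ip{M}{uu^\top-C},\qquad u:=v^*-m .
\]
\end{proposition}
\begin{proof}
Let $(m_0,\omega,z)$ be given by Proposition~\ref{prop:tails}, with $K_1$ specified below. Put $S_i:=X_iCX_i^\top$ and
\[
\bar\omega_i:=\omega_i\,\one\{\|X_im_0\|^2+\|X_im\|^2+\tr S_i\le2/\delta\}.
\]
By Markov's inequality, $\bar\omega$ has loss at most $(2q+2)\delta\le3q\delta=(\eta/12)^2$.

\emph{Reduction to polynomials.} Let $P_i$ be the majorants of Definition~\ref{def:maj}. Write $\Psi_1(w):=\sP[\psi(Xw)]$. By the Lipschitz property and Cauchy--Schwarz, the part weighted by $1-\bar\omega$ contributes at most $\|u\|\eta/12\le\eta/6$ to $\Psi_1(v^*)-\Psi_1(m)$. It contributes at most $\eta/12$ in absolute value to $\E\Psi_1(m+\xi)-\Psi_1(m)$. Using the majorant property and the definition of $\Gamma$, whose summands are nonnegative, we get
\begin{equation}\label{eq:poly}
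\Psi_1(v^*)-\E\Psi_1(m+\xi)\le\Gamma+\frac\eta4+\sP\big[\bar\omega\,(P(Xu)-\E P(X\xi))\big].
\end{equation}

\emph{Stein's equation.} For each $i$ there is a polynomial $F_i$ of degree at most $q$ with
\[
\ip{\tau}{\nabla F_i(\tau)}-\ip{S_i}{\nabla^2F_i(\tau)}=P_i(\tau)-\E P_i(X_i\xi).
\]
Indeed, define its homogeneous parts for $j=q,\dots,1$ by $jF_i^{[j]}:=P_i^{[j]}+\ip{S_i}{\nabla^2F_i^{[j+2]}}$. Then the two sides differ by a constant. Both have mean zero under $\mathcal N(0,S_i)$, the left side by Gaussian integration by parts.

Let $\Phi_i:=\bar\omega_iF_i$ and $H(w):=\sP[\Phi(Xw)]$. The last term of \eqref{eq:poly} equals
\begin{equation}\label{eq:stein}
\ip{u}{\nabla H(u)}-\ip{C}{\nabla^2H(u)} .
\end{equation}

\emph{Applying the corrected gradient.} When $\bar\omega_i>0$, the coefficients of $F_i$ have a moderate bound, and $\|X_iu\|\le\|X_i(v^*-m_0)\|+2\sqrt{2/\delta}$. So there is a moderate $K_1$, which can be fixed in advance, such that
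\[
\|\nabla^j\Phi_i(X_iu)\|_F\le z_i\qquad\text{for all }i\text{ and all }j\ge1 .
\]
For $j=1$, Cauchy--Schwarz gives $\|\nabla H(u)\|\le(\sP[z^2])^{1/2}\le\Lambda_1$. For $j\ge2$, the display verifies the hypotheses of Lemma~\ref{lem:grad} with $\lambda=\Lambda_1$. Let $(h_1,M_1)$ be its output. Then $\|h_1\|\le3\Lambda_1+1$, and \eqref{eq:stein} is at most
\[
\ip{h_1}{u}+\ip{M_1}{uu^\top-C}+\frac{2\|u\|}{\sqrt L}+\frac{\sqrt D}{L}\|C\|_F .
\]
The last two terms sum to at most $5/\sqrt L\le\eta/12$.

Finally, the quadratic part of $\Psi$ contributes exactly $\ip{c+2Qm}{u}+\ip{Q}{uu^\top-C}$ to $\Psi^*-\E\Psi(m+\xi)$. Take $h:=h_1+c+2Qm$, $M:=M_1+Q$ and $\Lambda:=7\Lambda_1$.
\end{proof}

\subsection{Mirror descent on the spectrahedron}

We use the regret bound for matrix multiplicative weights~\cite[Section~5]{AHK} in the following form. Let $\alpha\in[0,1]$ and $T\ge\log(N+1)$. Symmetric $N\times N$ matrices $G_1,\dots,G_T$ with $\|G_t\|\le2\Lambda$ are revealed one at a time. Before seeing $G_t$, one can compute $W_t\in\mathcal W:=\{W\succeq0:\tr W\le\alpha\}$ in such a way that
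\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\ip{G_t}{W-W_t}\le4\Lambda\sqrt{\frac{\log(N+1)}T}\qquad\text{for all }W\in\mathcal W .
\end{equation}
The inequality constraint on the trace is handled by adding one dummy coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The procedure.} Let $J:=\lceil(16\Lambda/\eta)^2\rceil$, $T:=\lceil(32\Lambda/\eta)^2\log(N+1)\rceil$ and $U_1:=\{0\}$. Apply Proposition~\ref{prop:tails}. Then, for $s=1,\dots,J$, run the following epoch.
\begin{enumerate}
\item Guess $m\in U_s$ with $\|m-\Pi_{U_s}v^*\|\le1/L$ and $\|m\|\le\|\Pi_{U_s}v^*\|$.
\item Run $T$ rounds of matrix multiplicative weights with $\alpha:=1-\|m\|^2$. In round $t$, let $\Pi_t$ project onto the eigenvectors of $W_t$ with eigenvalue above $L/D$, and put $C_t:=W_t-W_t\Pi_t$. Apply Proposition~\ref{prop:test} to the spread surrogate $(m,C_t)$ to get $(h_t,M_t)$. Reveal $G_t:=M_t-\Lambda\Pi_t$.
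\item Let $U_{s+1}$ be spanned by $U_s$, the vectors $h_t$ and the ranges of the $\Pi_t$.
\end{enumerate}
Draw one sample from each of the $JT$ surrogates and project it onto the unit ball. Output the point with the largest value of $\Psi$.

\emph{Some surrogate is good.} Assume that all guesses succeed. The increments $\|\Pi_{U_{s+1}}v^*\|^2-\|\Pi_{U_s}v^*\|^2$ sum to at most one. Fix an epoch $s$ whose increment is at most $1/J$, and let $\bar u:=v^*-\Pi_{U_s}v^*$. Then $\|\Pi_{U_{s+1}}\bar u\|\le J^{-1/2}$. By step 3, for every $t$,
\[
\ip{h_t}{\bar u}+\Lambda\|\Pi_t\bar u\|^2\le2\Lambda J^{-1/2}\le\eta/8 .
\]
Since $\ip{M_t}{W_t\Pi_t}\le\Lambda\ip{\Pi_t}{W_t}$, we also have
\[
\ip{M_t}{\bar u\bar u^\top-C_t}\le\ip{G_t}{\bar u\bar u^\top-W_t}+\Lambda\|\Pi_t\bar u\|^2 .
\]
Replacing $u=v^*-m$ by $\bar u$ in Proposition~\ref{prop:test} costs at most $4\Lambda/L\le\eta/8$. Moreover $\|\bar u\|^2\le1-\|m\|^2$, so $\bar u\bar u^\top\in\mathcal W$. We now average over $t$ and apply \eqref{eq:regret}, whose right side is at most $\eta/8$. It follows that for some $t$, with $\xi\sim\mathcal N(0,C_t)$,
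\[
\Psi^*-\E\Psi(m+\xi)\le\Gamma+\frac\eta3+\frac{3\eta}8\le\Gamma+\frac{3\eta}4 .
\]

\emph{Rounding.} Let $y:=m+\xi$, so that $\E\|y\|^2\le1$. We have $\|\nabla\Psi(y)\|\le2+2\|y\|$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|y\|\le L/D$ and $\operatorname{Var}\Psi(y)\le16L/D$. By Chebyshev's inequality, with probability at least $\frac12$,
\[
\|y\|\le1+2\sqrt{L/D}\qquad\text{and}\qquad\Psi(y)\ge\E\Psi(y)-8\sqrt{L/D}.
\]
The function $\Psi$ is $6$-Lipschitz on the ball of radius two. So the projection of $y$ onto the unit ball has value at least $\E\Psi(y)-20\sqrt{L/D}\ge\E\Psi(y)-\eta/4$.

\emph{Cost.} Each $\Pi_t$ has rank at most $D/L$, so $\dim U_s\le2JTD/L$. Step 1 costs $O(J^2T\su)$ over all epochs, and the other steps cost $O(JT\su)$. The total is a moderate multiple of $\su\log(2ndD)$, as required in Section~\ref{ss:param}.
\end{proof}

\section{Statistical and optimization rates}\label{s:rates}

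\subsection{Lipschitz objectives}

The next two lemmas are proved in the Appendix.

\begin{lemma}[Majorants of Lipschitz functions]\label{lem:lip}
For every even $q\ge2$, every instance of \eqref{eq:pp} with $\Sigma_\pi\preceq I_d$ has a $(q,C_{q,\ell})$-majorant rule with gap at most $C_\ell/\sqrt q$.
\end{lemma}

\begin{lemma}[Moments $\Rightarrow$ incoherence]\label{lem:sample}
Let $\gamma\in(0,1]$ and $D\ge1$. Suppose that $\E xx^\top\preceq I_d$ and $\E|\ip xv|^{2+2\gamma}\le\nu^{2+2\gamma}$ for all unit $v$. Let $\bar x_1,\dots,\bar x_n$ be independent copies of $x\one\{\|x\|^2\le D\}$, with $n\ge CD\log(2n)$. With probability at least $0.98$,
\[
\frac1n\sum_i\bar x_i\bar x_i^\top\preceq200\,I_d,\qquad
\frac1{n^2}\sum_{i,i'}\ip{\bar x_i}{\bar x_{i'}}^4\le100\Big(\frac Dn+\frac{\nu^{2+2\gamma}}{D^\gamma}\Big)D^3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be the least even integer with $C_\ell/\sqrt q\le\eta/2$. Apply Theorem~\ref{thm:general} with accuracy $\eta/2$ and the rule of Lemma~\ref{lem:lip}.
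\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $D:=100\,\sr/\eta^2$ and replace $x$ by $\bar x:=x\one\{\|x\|^2\le D\}$. By Cauchy--Schwarz and Markov's inequality, the population objective changes by at most $\eta/10$. Symmetrization and the vector contraction inequality~\cite{Mau} bound the expected uniform deviation of the empirical objective by $C\sqrt{\ell\sr/n}$. So this deviation is at most $\eta/10$ with probability $0.99$.

By Lemma~\ref{lem:sample}, with probability $0.98$ the points $\bar x_i/15$ with weights $1/n$ are $(D,\sr^{-\gamma})$-incoherent. Apply Theorem~\ref{thm:main} to them, with $\psi_i(\tau):=\psi(y_i,15\tau)/15$ and accuracy $\eta/30$.
\end{proof}

\subsection{Truncated processes and robust estimation}

Let $\clip_R(\tau):=\max\{-R,\min\{\tau,R\}\}$. In this subsection $\ell=1$, and $\lesssim$ hides factors depending only on $q$.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
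\emph{Step 1: incoherent weights.} Polynomial-time estimators attain error $O(\sqrt{\sr/n}+\sqrt\varepsilon)$ with probability $0.99$ when $\Sigma\preceq I_d$~\cite{DKP,ORT}. We may therefore compute $\mu_0$ with $\|\mu_0-\mu\|\le1$. Put
\[
z_i:=\frac{\tilde x_i-\mu_0}{21},\qquad \zeta_i:=\frac{x_i-\mu}{21},\qquad b:=\frac{\mu-\mu_0}{21},\qquad D:=\frac{100\,\sr}\varepsilon .
\]
It suffices to estimate $T_1:=b$ and $T_2:=\Sigma/21^2+bb^\top$.

Choose $\pi\in[0,1/n]^n$ to minimize the convex function $\|\sum_i\pi_iz_i^{\otimes4}\|_F^2$ subject to
\[
\sum_i\pi_i\ge1-2\varepsilon,\qquad\sum_i\pi_iz_iz_i^\top\preceq I_d,\qquad\pi_i=0\ \text{ if }\|z_i\|^2>D,
\]
and discard the points of weight zero. With probability $0.99$, at most $\varepsilon n$ indices have $\|x_i-\mu\|^2>D$. Give weight $1/n$ to the uncorrupted indices among the others. On the event of Lemma~\ref{lem:sample} for $x-\mu$, these weights are feasible. For two such indices, $|\ip{z_i}{z_{i'}}|\le|\ip{x_i-\mu}{x_{i'}-\mu}|+3\sqrt D$. Hence the optimal $\pi$ makes the $z_i$ $(D,\kappa)$-incoherent, for a computable
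\begin{equation}\label{eq:kappa}
\kappa\lesssim\nu_{2+2\gamma}^4\,\sr^{-\gamma}.
\end{equation}
From now on $\sP$ refers to these weights.

\emph{Step 2: the truncated processes.} Let $p$ minimize $\nu_p\varepsilon^{-1/p}$ over $[2,q]$, and let $B:=4\nu_p\varepsilon^{-1/p}$. Then $2\le B\le4/\sqrt\varepsilon$ and $B^{-q}\le\varepsilon$. With probability $0.99$, for all $\|v\|\le1$ and $j\in\{1,2\}$,
\[
\Big|\frac1n\sum_i\clip_B^j(\ip{\zeta_i}v)-\E\ip{\zeta_1}v^j\Big|\lesssim\varepsilon B^j,\qquad
\frac1n\sum_i\Big(1\wedge\frac{|\ip{\zeta_i}v|}B\Big)^q\lesssim\varepsilon .
\]
Indeed, the bias in the first bound is at most $\nu_p^pB^{j-p}\le\varepsilon B^j$, and the mean in the second is at most $(\nu_p/B)^p\le\varepsilon$. By symmetrization and contraction~\cite[Chapter~11]{BLM}, each expected uniform deviation is at most $4\sqrt{\sr/n}\le4\varepsilon$ times the Lipschitz constant.

Let $R\ge2B$. If $i$ is uncorrupted and $|\ip{\zeta_i}v|\le B$, then $\clip_R(\ip{z_i}v)=\clip_B(\ip{\zeta_i}v)+\ip bv$. The other indices form a fraction $\lesssim\varepsilon$. Both sides of this identity are always bounded by $R$, and $\sum_i(1/n-\pi_i)\le2\varepsilon$. Therefore, for all $\|v\|\le1$,
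\begin{equation}\label{eq:unif}
\big|\sP[\clip_R^j(\ip zv)]-\ip{T_j}{v^{\otimes j}}\big|\lesssim\varepsilon R^j,\qquad
\sP\Big[\Big(1\wedge\frac{|\ip zv|}R\Big)^q\Big]\lesssim\varepsilon .
\end{equation}

\emph{Step 3: majorants of fixed degree.} For $R\ge1$, consider the $1$-Lipschitz functions $\psi:=\pm\clip_R^j/(2R^{j-1})$. Given $a$ and $S=s^2$, define
\[
P(\tau):=\begin{cases}\displaystyle\pm\frac{(a+\tau)^j-a^j}{2R^{j-1}}+R\Big(\frac{2\tau}R\Big)^q&\text{if }|a|+s\le R/2,\\[2mm] R&\text{otherwise.}\end{cases}
\]
In the first case, $\clip_R^j(a+\tau)=(a+\tau)^j$ for $|\tau|\le R/2$. For larger $|\tau|$, the two differ by at most $(2|\tau|)^j\le R^j(2\tau/R)^q$. In the second case we use $|\psi|\le R/2$ and $R\le2(|a|+s)$. So this is a $(q,C_q)$-majorant rule. Its gap satisfies
\[
\Gamma\lesssim R\sup_{(m,C)}\sP\Big[\Big(1\wedge\frac{|\ip zm|+\ip z{Cz}^{1/2}}R\Big)^q\Big].
\]
Fix $z$ and let $\xi\sim\mathcal N(0,C)$. With probability at least $\frac13$, both $\|\xi/2\|\le1$ and $|\ip z{\xi/2}|\ge\ip z{Cz}^{1/2}/4$. Applying \eqref{eq:unif} to $v=m$ and to $v=\xi/2$, and averaging over $\xi$, gives $\Gamma\lesssim\varepsilon R$ whenever $R\ge2B$.

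\emph{Step 4: estimation for fixed $R\ge2B$.} Let $\theta$ be a vector (if $j=1$) or a symmetric matrix (if $j=2$) with $\|\theta\|\le2$. Put
\[
f(v):=\sP[\clip_R^j(\ip zv)]-\ip\theta{v^{\otimes j}} .
\]
Apply Theorem~\ref{thm:general} with $\eta=\varepsilon$ to both objectives $\pm f/(2R^{j-1})$. By \eqref{eq:unif} and Step 3, we obtain $w$ in the unit ball with
\[
|f(w)-\ip{T_j-\theta}{w^{\otimes j}}|\le\rho_R,\qquad|f(w)|\ge\|T_j-\theta\|-\rho_R ,
\]
where $\rho_R:=C_q\varepsilon R^j$ and $C_q\ge1$. If $|f(w)|\le2\rho_R$, we stop, and then $\|T_j-\theta\|\le3\rho_R$. Otherwise we add $\operatorname{sign}(f(w))\,\rho_R\,w^{\otimes j}$ to $\theta$ and project back onto $\{\|\theta\|\le2\}$. This decreases $\|T_j-\theta\|_F^2$ by at least $\rho_R^2$.

Since $\|T_j\|_F^2\le4\sr$, the iteration started at zero stops after at most $4\sr/\varepsilon^2$ updates. Call its output $\theta_R$.

\emph{Step 5: choice of $R$.} We use Lepski's method. Run Step 4 for every power of two $R\in[1,16/\sqrt\varepsilon]$, cutting it off after $4\sr/\varepsilon^2$ updates. Each call to Theorem~\ref{thm:general} is repeated $O(\log n)$ times, so that all calls succeed with probability $0.99$. Let $\hat R$ be the smallest grid point such that $\|\theta_{\hat R}-\theta_R\|\le6\rho_R$ for all grid points $R\ge\hat R$.

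The grid contains some $R_1\in[2B,4B]$, and $R_1$ passes this test. Hence $\hat R\le R_1$ and
\[
\|\theta_{\hat R}-T_j\|\le9\rho_{R_1}\lesssim\varepsilon B^j .
\]
Let $\hat T_1,\hat T_2$ be the resulting estimates. Then $\hat\mu:=\mu_0+21\hat T_1$ and $\hat\Sigma:=21^2(\hat T_2-\hat T_1\hat T_1^\top)$ have errors $\lesssim\varepsilon B$ and $\lesssim\varepsilon B^2$. By the choice of $p$, these are the stated bounds. The running time follows from Theorem~\ref{thm:general}, \eqref{eq:kappa} and $D=100\,\sr/\varepsilon$. The failure probabilities sum to less than $0.1$.
\end{proof}

\section{Lower bounds}\label{s:lower}

The three bounds below are short adaptations of known constructions. Part (b) follows the reduction of Barak et al.~\cite{BBH}, and part (c) uses the hidden-direction construction of~\cite{DKS}. Complexity hypotheses are taken in their randomized form.

\begin{proposition}\label{prop:lower}
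Let $\ell=1$ and let $\eta>0$ be a small enough constant.
\begin{enumerate}
\item[\rm(a)] Under Gap-ETH, solving \eqref{eq:pp} to accuracy $\eta$ on $(d,1)$-incoherent data with $n=O(d)$ takes time $2^{\Omega(d)}$.
\item[\rm(b)] Under ETH, the problem of Theorem~\ref{thm:learn} has no polynomial-time algorithm, even if $(\E|\ip xv|^p)^{1/p}\le Cp$ for all $p\ge2$ and all unit $v$.
\item[\rm(c)] Let $a\ge1$ with $a\eta^2$ small. For large $d$, any statistical query algorithm with tolerance $d^{-a}$ for the problem of Theorem~\ref{thm:learn} makes at least $\exp(d^{1-Ca\eta^2})$ queries.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Under Gap-ETH~\cite{Din,MR} there are constants $k$ and $\beta>0$ with the following property. For 3-CNF formulas on $d$ variables, each occurring at most $k$ times, it takes time $2^{\Omega(d)}$ to distinguish satisfiable formulas from those in which every assignment violates $\beta d$ clauses. Let $a_j$ be the signed incidence vector of clause $j$, and put
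\[
F(u):=\sum_j\min\Big\{1,\frac{(\ip{a_j}u+3)_+}2\Big\}-k\sum_{i=1}^d\dist(u_i,\{\pm1\}).
\]
Rounding $u$ to signs does not decrease $F$. On sign vectors, $F$ counts the satisfied clauses. For a constant $C_k$, the function $v\mapsto F(\sqrt d\,v)/(C_kd)$ is an instance of \eqref{eq:pp} with $(d,1)$-incoherent data, and the gap is $\beta/C_k$.

(b) Let $0\preceq M\preceq I$ act on $\mathbb C^k\otimes\mathbb C^k$, and let $h(M)$ be the maximum of $\ip v{Mv}$ over unit product vectors. Under ETH, no polynomial-time algorithm distinguishes $h(M)=1$ from $h(M)\le\frac12$~\cite{HM}. Take $x:=M^{1/2}(g\otimes g')$ with $g,g'$ independent standard complex Gaussian vectors, and view it as a real vector. Gaussian hypercontractivity gives the moment bounds.

Let $\sigma$ be the partial trace of $M^{1/2}vv^*M^{1/2}$. Then
$\E(\operatorname{Re}\ip xv)^4=\frac34\big((\tr\sigma)^2+\tr\sigma^2\big)$,
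where $\tr\sigma\le1$ and $\|\sigma\|\le h(M)$. The maximum over $v$ is $\frac32$ in the first case and at most $\frac98$ in the second. A constant gap survives when $\tau^4$ is truncated at a large constant. The truncated function is Lipschitz, and rescaling completes the reduction.

(c) Let $j\ge4$ be even, and let $\mathcal Z$ be the set of nodes of the $j$-point Gauss--Hermite quadrature. The nodes are symmetric, nonzero and at least $\pi/\sqrt{j+1/2}$ apart. Put $\psi:=-\min\{1,\dist(\cdot,\mathcal Z)\}$. Every centered Gaussian law gives $\psi$ a mean of at most $-c/\sqrt j$, because its density decreases away from the origin.

Run the Ornstein--Uhlenbeck process from the quadrature measure for a short time. The resulting law $\mathcal L$ matches $2j-1$ Gaussian moments, has finite $\chi^2$-divergence $\chi$ from $\mathcal N(0,1)$, and gives $\psi$ a mean of at least $-c/(2\sqrt j)$. Let $\mathcal L_v$ have law $\mathcal L$ along $v$ and be standard Gaussian on $v^\perp$. For $j$ a small multiple of $\eta^{-2}$, an $\eta$-maximizer and one further query distinguish $\mathcal L_v$ from $\mathcal N(0,I_d)$.

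The centered likelihood ratios of $\mathcal L_v$ and $\mathcal L_{v'}$ have inner product at most $|\ip v{v'}|^{2j}\chi$~\cite{DKS}. There are $\exp(\Omega(d^{1-4a/j}))$ unit vectors with pairwise inner products at most $d^{-2a/j}$ in absolute value. Suppose that a query bounded by one deviates from its Gaussian value by more than $d^{-a}$, with the same sign, for $s$ of them. Cauchy--Schwarz gives $s^2d^{-2a}\le s\chi+s^2d^{-4a}\chi$, so $s\le2\chi d^{2a}$ for large $d$. Each query therefore excludes only polynomially many directions, which proves the claim.
\end{proof}

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}

Given $(i,a,S)$, put $f(\tau):=\psi_i(a+\tau)-\psi_i(a)$, $s:=\max\{1,\sqrt{\tr S}\}$ and $R:=4s\sqrt q$. By Jackson's theorem in $\ell$ variables~\cite{NS}, there is a polynomial $J$ of degree at most $q$ with $|J-f|\le\beta R$ on the ball of radius $R$, where $\beta:=\min\{1,C_\ell/q\}$. After enlarging $C_\ell$, such a $J$ can be found by linear programming on a grid whose size depends only on $(q,\ell)$.

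On that ball $|J|\le2R$. Chebyshev's extremal inequality, applied on lines through the origin, gives $|J(\tau)|\le2R(2\|\tau\|/R)^q$ outside the ball. There we also have $|f(\tau)|\le\|\tau\|\le R(2\|\tau\|/R)^q$. Thus, on all of $\R^\ell$,
\[
|J(\tau)-f(\tau)|\le V(\tau):=\beta R+3R\,(2\|\tau\|/R)^q .
\]
So $P:=J+V$ is a polynomial majorant of $f$. Since $R\ge1$, its coefficients are at most $C_{q,\ell}\,s$.

For $\tau\sim\mathcal N(0,S)$ we have $\E\|\tau\|^q\le s^qq^{q/2}$. Hence
\[
\E[P(\tau)-f(\tau)]\le2\,\E V(\tau)\le2\beta R+6R\,2^{-q}\le C_\ell'\,s/\sqrt q .
\]
For every surrogate, $\sP[s]\le1+(\sP[\tr(XCX^\top)])^{1/2}\le2$. This bounds the gap. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

By~\cite[Theorem~3.1]{RV}, independent copies of a vector with $\|\bar x\|^2\le D$ and $\|\E\bar x\bar x^\top\|\le1$ satisfy
\[
\E\Big\|\frac1n\sum_i\bar x_i\bar x_i^\top-\E\bar x\bar x^\top\Big\|\le C\sqrt{\frac{D\log n}n},
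\]
provided the right side is less than one. So the empirical second moment has expected norm at most $2$.

Let $p:=2+2\gamma\le4$. For $i\ne i'$,
\[
\E\ip{\bar x_i}{\bar x_{i'}}^4\le D^{4-p}\,\E|\ip{\bar x_i}{\bar x_{i'}}|^p\le D^{4-p}\nu^pD^{p/2}=\nu^pD^{3-\gamma}.
\]
The diagonal terms contribute at most $D^4/n$. Two applications of Markov's inequality finish the proof. \qed

\end{document}
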